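\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\viol}{viol}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Optimal deterministic splitting for nonlinear constrained convex problems under $\ell_p$ bounds ($1\le p\le2$) on multipliers and allocations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider two-block convex problems coupled by nonlinear inequalities and affine equations. Xiong and Xu recently proved that a nonlinear ADMM solves them at the rate $O(1/k)$. Since each iteration costs a communication round in distributed applications, we ask how many block subproblems must be solved. Suppose that the subproblems have minimizers and that a KKT point exists. Suppose also that its multiplier and its allocation (the value of the second block's side of the constraints) lie in known sets $U$ and $V$, which are products of $\ell_p$ balls with exponents in $[1,2]$ over the same groups of constraints. We prove that, up to absolute multiplicative and additive constants, the optimal number of solves for a deterministic method to reach accuracy $\eps$ is
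\[
\max_{u\in U,\ v\in V}\ \sum_i\log\Big(1+\frac{|u_iv_i|}{\eps}\Big).
\]
The upper bound uses the subproblems of the nonlinear ADMM and chooses their inputs by a centroid rule. The lower bound allows an arbitrary convex penalty in every subproblem. No smoothness is assumed. With an $\ell_1$ bound on the multiplier, such as Slater's condition provides for inequalities, and an $\ell_2$ bound on the allocation, the optimal dimension-free rate is $k^{-3/2}$. In distributed learning, $M$ nonlinear constraints add only $O(M\log(1/\eps))$ rounds to the $O(1/\eps)$ rounds spent on consensus.
\end{abstract}

\section{Introduction}
In distributed optimization, local computation is usually much cheaper than communication. This led Xiong and Xu \cite{XX} to study the problem
\begin{equation}\label{P}
F^*=\min_{x,y}\ F(x,y):=f(x)+g(y),\quad\text{s.t.}\quad h(x)\le By,\quad Ax+Cy=d.
\end{equation}
Here $f$ and $g$ are proper closed convex functions, $h$ has $m_1$ finite convex components, and there are $m_2$ equations. Their nonlinear ADMM (NL-ADMM) minimizes over one block at a time. It spends one communication round per iteration and has an ergodic $O(1/k)$ rate whenever a KKT point exists. We ask how many block minimizations are really needed.

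Put $m=m_1+m_2$ and
\[
a(x,s)=[h(x)+s;\ Ax-d],\qquad b(y)=[By;\ -Cy],
\]
so that the constraints become $a(x,s)=b(y)$ with $s\ge0$. At a KKT point, row $i$ has a \emph{multiplier} $u_i^*$ and an \emph{allocation} $v_i^*=b_i(y^*)$. One may think of them as a price and a quantity. After the penalty is tuned, the iteration bound of NL-ADMM has the form $\|u^*\|\|v^*\|/\eps$.

Suppose we know compact convex sets $U,V\subset\R^m$ with $0\in U$, $u^*\in U$ and $v^*\in V$. We call $(x,y)$ an \emph{$\eps$-solution} if
\[
|F(x,y)-F^*|\le\eps,\qquad \viol(x,y):=\inf_{s\ge0}\max_{u\in U}\ip{u}{a(x,s)-b(y)}\le\eps .
\]
For example, if $U$ is the $\ell_1$ ball of radius $\Lambda$, no constraint may be violated by more than $\eps/\Lambda$.

In a \emph{block solve}, a method chooses a proper closed convex function $\phi$ and one of the problems
\[
\min_x\ f(x)+\phi(h(x),Ax-d),\qquad\qquad \min_y\ g(y)+\phi(b(y)).
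\]
In the first problem, $\phi$ must be nondecreasing in its first $m_1$ arguments. The method receives an arbitrary minimizer, together with the objective and constraint values of that block. It has no other access to $f,g,h$, and all its other computation is free. This model contains dual decomposition, primal decomposition, and ADMM or Douglas--Rachford splitting with adaptive penalty matrices or nonquadratic penalties.

\subsection{Motivating Applications}
We use the two applications of \cite{XX}, with $N$ workers and $M$ coupling inequalities.

\subsubsection{Distributed resource allocation}
The workers share $M$ resources and solve
\begin{equation}\label{RA}
\min\ \sum_{l=1}^Nf_l(x_l),\quad\text{s.t.}\quad\sum_{l=1}^Nh_l(x_l)\le0 .
\end{equation}
To obtain \eqref{P}, require $h_l(x_l)\le y_l$ and let $g$ be the indicator of $\{\sum_ly_l=0\}$. If some $\hat x$ satisfies $\sum_lh_l(\hat x_l)\le-\delta\mathbf 1$ with $\delta>0$, then each optimal price vector obeys $\|\lambda^*\|_1\le(\sum_lf_l(\hat x_l)-F^*)/\delta$. Thus Slater's condition bounds the multiplier in $\ell_1$, whereas the analysis of ADMM uses only its $\ell_2$ norm.

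\subsubsection{Distributed machine learning}
In fairness-constrained or Neyman--Pearson learning, the workers must also agree on one model:
\begin{equation}\label{ML}
\min\ \sum_{l=1}^Nf_l(x_l),\quad\text{s.t.}\quad\sum_{l=1}^Nh_l(x_l)\le0,\quad x_l=x_0,\ \ l=1,\dots,N .
\end{equation}
The consensus equations are numerous and suit ADMM. The inequalities are often few and badly scaled, and suit a cutting-plane method. Nesting the two methods multiplies their round counts. We show that the sum of the two counts suffices.

\subsection{Algorithm}
We state the method with unit penalties. A penalty $\beta_i$ for row $i$ is obtained by multiplying that row by $\sqrt{\beta_i}$. This multiplies $v_i$ by $\sqrt{\beta_i}$, divides $u_i$ by $\sqrt{\beta_i}$, and does not change the $\eps$-solutions.

\medskip\hrule\smallskip
\noindent\textbf{Algorithm 1: Centroid NL-ADMM for \eqref{P}.}

\noindent\textbf{Initialization.} Choose $K\ge1$, scales $\tau_1,\dots,\tau_{2m}\ge1$, and an orthonormal basis of $\R^{2m}$. Let $z_i$ be the coordinates of $z=(u,v)$ in this basis. Put $\rho=\sqrt\eps/4$ and $\mathcal Z_0=\R^{2m}$. Let $\PP$ be the probability measure with density proportional to $\prod_i\sech(z_i/(\rho\tau_i))$.

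\noindent\textbf{For} $k=1,\dots,K$, let $(u^k,v^k)$ be the centroid of $\PP$ restricted to $\mathcal Z_{k-1}$, put $\omega^k=u^k+v^k$, and compute
\begin{subequations}\label{sweep}
\begin{align}
y^k&\in\argmin_y\ g(y)+\tfrac12\|b(y)-\omega^k\|^2,\qquad\lambda^k=\omega^k-b(y^k),\label{ystep}\\
(x^k,s^k)&\in\argmin_{x,\ s\ge0}\ f(x)+\tfrac12\|a(x,s)-b(y^k)+\lambda^k\|^2,\label{xstep}\\
r^k&=a(x^k,s^k)-b(y^k),\\
\mathcal Z_k&=\{(u,v)\in\mathcal Z_{k-1}:\ \ip{r^k}{u+v-\omega^k}\ge0\}.
\end{align}
\end{subequations}
\textbf{Output.} Let $E_k(u,v)=\ip{r^k}{u+v-\omega^k}-\|r^k\|^2$. Find a probability vector $\theta$ that minimizes $\max_{(u,v)\in2U\times V}\sum_k\theta_kE_k(u,v)$. Return $(\bar x,\bar y)=\sum_k\theta_k(x^k,y^k)$.
\smallskip\hrule\medskip

Eliminating $s$ from \eqref{xstep} gives the hinge-penalized subproblem of \cite{XX}, so an iteration makes two block solves. NL-ADMM with unit dual steps is \eqref{sweep} with the rule $\omega^{k+1}=\omega^k+r^k$. We change only this rule and the averaging weights.

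\subsubsection{Distributed implementation}
For \eqref{RA} and \eqref{ML}, the server computes $\omega^k$, $y^k$ and $\lambda^k$. Each worker receives its part of $b(y^k)-\lambda^k$, solves its part of \eqref{xstep}, and returns its part of $a(x^k,s^k)$. An iteration is therefore one round, with messages of the same size as in NL-ADMM. The weights $\theta$ are broadcast at the end. The server does more work than in NL-ADMM, but its centroid need not be exact. The analysis only requires that each half-space with $(u^k,v^k)$ on its boundary contain at most $2/3$ of the current mass. Such a point can be found, with high probability, by log-concave sampling \cite{BV,LV}.

\subsection{Contributions}
Split the rows into any number of groups. Let group $j$ have $n_j$ rows, and let
\begin{equation}\label{UV}
U=\prod_j\{u_{(j)}:\|u_{(j)}\|_{p_j}\le\Lambda_j\},\qquad V=\prod_j\{v_{(j)}:\|v_{(j)}\|_{q_j}\le Y_j\},\qquad p_j,q_j\in[1,2],
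\end{equation}
with positive radii. Groups of size one give arbitrary boxes centered at the origin. Put $t_j=\Lambda_jY_j/\eps$, $\nu_j=1/p_j+1/q_j$ and $\kappa_j=\min\{t_j,t_j^{1/\nu_j}\}$, and define
\begin{equation}\label{HS}
H=\max_{u\in U,\ v\in V}\sum_{i=1}^m\log\Big(1+\frac{|u_iv_i|}\eps\Big),\qquad S=\sum_jn_j\log\Big(1+\frac{\kappa_j}{n_j}\Big).
\end{equation}
We assume that a KKT point with $(u^*,v^*)\in U\times V$ exists and that the subproblems in \eqref{sweep} have minimizers. Our results are as follows.
\begin{itemize}
\item First, Algorithm 1 finds an $\eps$-solution in $O(1+S)$ iterations, and $S\le3H$ (Theorem~\ref{upper}). The costs of the groups add up. Each is at most $\kappa_j$, and it grows only logarithmically once $\kappa_j$ exceeds $n_j$.
\item Second, every deterministic method needs at least $c_0H-1$ block solves, for an absolute constant $c_0>0$ (Theorem~\ref{lower}). This determines the deterministic complexity for all sets \eqref{UV}, all dimensions and all accuracies, with no logarithmic gap (Theorem~\ref{main}). In particular, on these classes, fixed quadratic penalties are optimal up to a constant factor among all adaptively chosen convex penalties.
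\item Third, we treat the two applications (Section~\ref{apps}). Under an $\ell_1$ bound on the prices and an $\ell_2$ bound on the allocations, \eqref{RA} is solved in $O(\eps^{-2/3})$ rounds, with no further dependence on $M$ or $N$. Under an additional $\ell_2$ bound on the model and on the consensus multipliers, \eqref{ML} is solved in $O(1/\eps+\min\{\eps^{-2/3},M\log(1/\eps)\})$ rounds. The bounds on prices and allocations enter only the second term.
\end{itemize}

\subsection{Notations}
The norm $\|\cdot\|$ is Euclidean, $\|z\|_D^2=z^\top Dz$, and logarithms are natural. We write $X\asymp X'$ when the ratio lies between two positive absolute constants. For vectors, $[z,z']$ is the box with corners $z$ and $z'$.

\section{Related Work}
ADMM is a form of Douglas--Rachford splitting \cite{EB}. Its ergodic $O(1/k)$ rate was proved for affine constraints in \cite{HY,MS} and for \eqref{P} in \cite{XX}.

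\subsection{Upper bounds}
Several ingredients of Algorithm 1 are known. Projective splitting obtains separating half-spaces from proximal steps \cite{ES}, and cutting planes have been used to compute fixed points \cite{STW}. The centroid of a restricted prior is the Bayes point of learning theory \cite{GNT}. Our averaging weights are an accuracy certificate in the sense of \cite{NOR}, where bounds that are polynomial in the dimension and logarithmic in $1/\eps$ are obtained by cutting planes. For smooth problems, Xu \cite{Xu} nests an accelerated method inside a cutting-plane method, at a cost proportional to the number of constraints. Zhang and Lan \cite{ZL} nearly match the unconstrained gradient complexity by using full Jacobians.

The closest results concern separation and subgradient oracles. Obozov and Gasnikov \cite{OG} prove matching bounds of the form $n\log(1+\kappa/n)$ on Euclidean balls. Each term of $S$ has this profile. Bullins et al.\ \cite{BGMM} and Loginov et al.\ \cite{Log} minimize Euclidean-Lipschitz functions over an $\ell_1$ ball at the rate $1/k$, up to logarithmic factors. Our rate $k^{-3/2}$ comes from the same geometric effect. The hyperbolic secant prior lets us treat all groups and exponents together without a logarithmic loss.

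\subsection{Lower bounds}
Lower bounds for first-order oracles \cite{NY,OX,OG} do not apply to our model, because one block solve can minimize $f$ globally. A lower bound of order $1/\eps$ is known in the Euclidean case when the dimension is large. Arjevani and Shamir \cite{AS} prove it under a span restriction on local computation. Woodworth and Srebro \cite{WS} prove it for proximal oracles with a scalar parameter, also for randomized methods. We know of no earlier tight bound for arbitrary convex penalties in all dimensions. Our adversary uses convex interpolation \cite{THG} and Vaidya's volumetric barrier \cite{Vai}, which normally serves the algorithm. The formula for $H$ selects the hardest box inside $U\times V$, as is done for statistical estimation in \cite{DLM}.

\section{Convergence Analysis}
We make the following assumption throughout.

\begin{assumption}\label{ass}
There are a feasible point $(x^*,y^*)$ and a vector $u^*\in U$ such that $v^*=b(y^*)\in V$ and
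\begin{equation}\label{saddle}
F(x,y)+\ip{u^*}{a(x,s)-b(y)}\ge F(x^*,y^*)=F^*\qquad\text{for all }x,\ y,\ s\ge0 .
\end{equation}
The subproblems \eqref{ystep} and \eqref{xstep} have minimizers for all inputs and penalties.
\end{assumption}

Inequality \eqref{saddle} follows from the KKT conditions of \cite{XX}. The existence of minimizers is also needed to define NL-ADMM. Let $K^*$ be the least number of block solves with which a deterministic method finds an $\eps$-solution of every instance that satisfies Assumption~\ref{ass}, for the given $m_1,m_2,U,V$ and $\eps$.

\subsection{Two lemmas}
The first lemma bounds the error of an iterate by $E_k$.

\begin{lemma}\label{cut}
For every $k$ and every $u\in\R^m$, it holds that $F(x^k,y^k)-F^*+\ip u{r^k}\le E_k(u,v^*)$.
\end{lemma}
\begin{proof}
Drop the index $k$, and write $a=a(x,s)$ and $b=b(y)$. Optimality in \eqref{ystep} gives
\[
g(y)-g(y^*)\le-\ip\lambda{v^*-b}.
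\]
For $t\in(0,1)$ put $x_t=x+t(x^*-x)$. Since $h$ is convex and $v^*=a(x^*,s^*)$ for some $s^*\ge0$, there is $s_t\ge0$ with $a(x_t,s_t)=a+t(v^*-a)$. Compare $(x,s)$ with $(x_t,s_t)$ in \eqref{xstep}, use the convexity of $f$, divide by $t$, and let $t\to0$. This gives
\[
f(x)-f(x^*)\le\ip{\lambda+r}{v^*-a}.
\]
The two right-hand sides add up to $\ip r{v^*-a-\lambda}$. The claim follows from $a+\lambda=\omega+r$.
\end{proof}

The second lemma bounds the mass of an intersection of slabs. Define
\[
\Gamma(z)=\sum_{i=1}^{2m}\log\Big(\tau_i\cosh\frac{z_i}{\rho\tau_i}\Big).
\]
We use \v Sid\'ak's inequality \cite{Sid}: a centered Gaussian vector $X$ satisfies $\Pr(|X_k|\le t\ \forall k)\ge\prod_k\Pr(|X_k|\le t)$. We apply it conditionally to a Gaussian mixture, in the manner of \cite{ENT}.

\begin{lemma}\label{mass}
Let $e_1,\dots,e_K\in\R^{2m}$ be unit vectors, and let $\mathcal S=\{\xi:|\ip{e_k}\xi|\le\sqrt{2\eps}\ \forall k\}$. Then for every $z$,
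\[
\PP(z+\mathcal S)\ge\exp\big(-\Gamma(z)-\pi^2K/64\big).
\]
\end{lemma}
\begin{proof}
Let $\varphi$ be the density of $\PP$, and let $\varphi_1$ be the density obtained when all $\tau_i=1$. For real $t,t'$,
\[
\cosh(t+t')\cosh(t-t')=\cosh^2t+\sinh^2t'\le\cosh^2t\,\cosh^2t' .
\]
Also $\sech(t/\tau_i)\ge\sech t$. Therefore
\[
\tfrac12\big(\varphi(z+\xi)+\varphi(z-\xi)\big)\ge\sqrt{\varphi(z+\xi)\varphi(z-\xi)}\ge e^{-\Gamma(z)}\varphi_1(\xi).
\]
Since $\mathcal S=-\mathcal S$, we obtain $\PP(z+\mathcal S)\ge e^{-\Gamma(z)}\int_{\mathcal S}\varphi_1$.

Euler's product gives $\sech t=\prod_{j\ge1}\big(1+t^2/((j-\frac12)\pi)^2\big)^{-1}=\EE e^{-Tt^2}$, where $T$ is a convergent sum of independent exponential variables. So the density $\pi^{-1}\sech t$, whose variance is $\pi^2/4$, is a mixture of centered Gaussians. Draw $\xi$ from $\varphi_1$ and condition on the mixing variables. Then $\xi$ is a centered Gaussian vector. The conditional variance $W_k$ of $\ip{e_k}\xi$ satisfies $\EE W_k=\pi^2\rho^2/4=\pi^2\eps/64$. The $k$th slab has conditional probability at least
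\[
1-e^{-\eps/W_k}\ge(1+W_k/\eps)^{-1}\ge e^{-W_k/\eps}.
\]
The inequalities of \v Sid\'ak and Jensen now give $\int_{\mathcal S}\varphi_1\ge\EE\exp(-\sum_kW_k/\eps)\ge e^{-\pi^2K/64}$.
\end{proof}

\subsection{Convergence results}
The next theorem does not require the form \eqref{UV}.

\begin{theorem}[Iteration bound]\label{general}
Under Assumption~\ref{ass}, Algorithm 1 returns an $\eps$-solution whenever $K>4\max_{z\in2U\times V}\Gamma(z)$.
\end{theorem}
\begin{proof}
Suppose that some $z=(u,v)\in2U\times V$ has $E_k(z)>\eps$ for every $k$. Then each $r^k$ is nonzero, and
\[
\ip{r^k}{u+v-\omega^k}>\eps+\|r^k\|^2\ge\sqrt{2\eps}\,\|(r^k,r^k)\| .
\]
Hence $z+\mathcal S\subset\mathcal Z_K$, where $\mathcal S$ is formed from the unit vectors along $(r^k,r^k)$.

Gr\"unbaum's inequality states that a half-space containing the centroid of a log-concave probability density has mass at least $1/e$ \cite{LV}. The restriction of $\PP$ to $\mathcal Z_{k-1}$ is log-concave, so $\PP(\mathcal Z_k)\le\frac23\PP(\mathcal Z_{k-1})$. Lemma~\ref{mass} then gives $K(\log\frac32-\frac{\pi^2}{64})\le\Gamma(z)$. This is a contradiction, because $\log\frac32-\frac{\pi^2}{64}>\frac14$.

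Thus $\max_{2U\times V}\min_kE_k\le\eps$. By the minimax theorem, the output weights satisfy $\sum_k\theta_kE_k\le\eps$ on $2U\times V$. Put $\bar r=\sum_k\theta_kr^k$ and $\chi=\max_{u\in U}\ip u{\bar r}\ge0$. By the convexity of $h$, there is $\bar s\ge0$ with $\bar r=a(\bar x,\bar s)-b(\bar y)$. Lemma~\ref{cut} and the convexity of $F$ give the first inequality below, and \eqref{saddle} gives the second:
\[
F(\bar x,\bar y)-F^*+2\chi\le\eps,\qquad F(\bar x,\bar y)-F^*+\chi\ge0 .
\]
Hence $\viol(\bar x,\bar y)\le\chi\le\eps$ and $|F(\bar x,\bar y)-F^*|\le\eps$.
\end{proof}

Since $\Gamma$ is a sum over coordinates, each group can be tuned separately.

\begin{lemma}\label{group}
Suppose that, in the chosen basis, the multiplier of a group ranges over an $n$-dimensional $\ell_p$ ball of radius $\Lambda$, and its allocation ranges over an $\ell_q$ ball of radius $Y$ and of any dimension. Let $p,q\in[1,2]$, $t=\Lambda Y/\eps$, $\nu=1/p+1/q$ and $\kappa=\min\{t,t^{1/\nu}\}$. Then one penalty and the scales can be chosen so that the group contributes at most $256\,n\log(1+\kappa/n)$ to $\Gamma$ on $2U\times V$.
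\end{lemma}
\begin{proof}
If $t<1$, enlarge both balls to Euclidean balls of the same radii. We may therefore assume $\kappa=t^{1/\nu}$. Put $X=(32t)^{1/\nu}\le32\kappa$. After the rows are scaled, write the radii of $2U$ and $V$ as $\rho X_u^{1/p}$ and $\rho X_v^{1/q}$. For every penalty, $X_u^{1/p}X_v^{1/q}=2\Lambda Y/\rho^2=X^\nu$. Choose the penalty so that $X_v=\min\{X,n\}$. Then $X_u=X$ if $X\le n$, and $X_u/n=(X/n)^{1+p/q}\le(X/n)^3$ otherwise.

Take $\tau_i=(1+X_u/n)^{1/p}$ on the $n$ coordinates of the multiplier ball, and $\tau_i=1$ on the others. We have $\log\cosh\xi\le\min\{|\xi|,\xi^2\}$, which is at most both $|\xi|^p$ and $|\xi|^q$. So the contribution is at most
\[
\frac np\log\Big(1+\frac{X_u}n\Big)+\frac{X_u}{1+X_u/n}+X_v\le2n\log\Big(1+\frac{X_u}n\Big)+X_v\le8n\log\Big(1+\frac Xn\Big).
\]
Finally, $\log(1+32\kappa/n)\le32\log(1+\kappa/n)$.
\end{proof}

\begin{theorem}[Upper bound]\label{upper}
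Let Assumption~\ref{ass} hold with $U,V$ as in \eqref{UV}. With one fixed penalty per group, Algorithm 1 finds an $\eps$-solution in at most $1+1024\,S$ iterations. Moreover, $S\le3H$.
\end{theorem}
\begin{proof}
The first claim follows from Theorem~\ref{general} and Lemma~\ref{group}. Both $S$ and $H$ are sums over groups, so for the second claim we consider one group and drop its index. Vectors with $k\le n$ equal nonzero entries show that $H\ge k\log(1+tk^{-\nu})$. If $t<1$, take $k=1$ to get $H\ge\kappa\log2$. If $1\le\kappa<n$, take $k=\lfloor\kappa\rfloor$ to get $H\ge\frac12\kappa\log2$. In both cases $S\le\kappa\le3H$. If $\kappa\ge n$, take $k=n$ to get $H\ge n\log(1+(\kappa/n)^\nu)\ge S$.
\end{proof}

\section{Lower Bound}
\subsection{Reformulations}
We first work with a normalized problem. For $w\in\R^n_+$, a \emph{$w$-instance} consists of finite convex functions $f,g$ on $\R^n$ with superlinear growth, and vectors $u,v$ such that
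\[
u,v\in[-w,w],\qquad-u\in\partial f(v),\qquad u\in\partial g(v).
\]
A \emph{query} names $\psi\in\{f,g\}$ and any proper closed convex function $\phi$. The reply is a minimizer of $\psi+\phi$, which exists, and the value of $\psi$ there. Let $K(w)$ be the least number of queries with which a deterministic method finds, on every $w$-instance, a point $\bar x$ such that
\[
\Delta(\bar x):=f(\bar x)-f(v)+\ip u{\bar x-v}<1 .
\]

Coordinates may be merged or deleted. If $I_1,I_2,\dots$ are disjoint sets of coordinates and $w'_j=\|w_{I_j}\|>0$, then
\begin{equation}\label{merge}
K(w)\ge K(w').
\end{equation}
To see this, let $P$ have the orthonormal columns $w_{I_j}/w'_j$, padded with zeros. Lift a $w'$-instance by replacing $\psi$ with $\psi(P^\top x)+\|x-PP^\top x\|^2$ and $(u,v)$ with $(Pu,Pv)$. The result is a $w$-instance. A query $\phi$ to it is simulated by the query $\xi\mapsto\min\{\phi(x)+\|x-P\xi\|^2:P^\top x=\xi\}$. The value of $\Delta$ at $P^\top\bar x$ is at most its lifted value at $\bar x$.

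The adversary stores each reply for $\psi$ as a \emph{record} $(\xi,\ell)$. Here $\xi$ is the returned point, and $\ell$ is an affine function such that $\ell(\xi)$ is the returned value and $\xi$ minimizes $\ell+\phi$. Any two records $(\xi,\ell)$ and $(\xi',\ell')$ of the same function satisfy $\ell'(\xi)\le\ell(\xi)$. Let $\chi$ be a finite convex function with $\chi(\xi)\le\ell(\xi)$ for all records of $\psi$, and put
\begin{equation}\label{interp}
\psi_\chi(x)=\max\Big\{\max_{(\xi,\ell)}\ell(x),\ \chi(x),\ \|x\|^2-R\Big\}.
\end{equation}
We take $R$ so large that the last term is inactive at the recorded points and on the compact set under discussion. Each recorded $\ell$ supports $\psi_\chi$ at $\xi$, so all earlier replies are correct for $\psi_\chi$.

To \emph{answer with $\chi$} means to return a minimizer $\xi$ of $\psi_\chi+\phi$. Since $\psi_\chi$ is finite, the sum rule gives an affine support $\ell$ of $\psi_\chi$ at $\xi$ such that $\xi$ minimizes $\ell+\phi$. The new record $(\xi,\ell)$ is compatible with the old ones. We treat the output $\bar x$ as one further query to $f$, in which $\phi$ is the indicator of $\{\bar x\}$.

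\subsection{Complexity results}
The first adversary uses one coordinate.

\begin{lemma}\label{one}
If $n=1$ and $w>0$, then $5K(w)\ge\log(w^2/32)$.
\end{lemma}
\begin{proof}
A triple $(v,\eta,c)$ proposes that $f(v)=c$, $\eta\in\partial f(v)$, $g(v)=-c$ and $-\eta\in\partial g(v)$. It is \emph{consistent} with a record $(\xi,\ell)$ of $f$ if $\ell(v)\le c$ and $c+\eta(\xi-v)\le\ell(\xi)$. For a record of $g$, replace $(\eta,c)$ by $(-\eta,-c)$. A triple that is consistent with all records is realized by \eqref{interp}, with $\chi$ the proposed tangent line.

We may translate or reflect the variable, and we may transfer an affine function from $f$ to $g$. After $k$ queries we measure lengths in units of $w8^{-k}$ and values in units of $w^264^{-k}$. We maintain the following invariant. After these normalizations, every triple in $[-1,1]^3$ is consistent with all records, and it has $|v|,|\eta|\le w$ in the original coordinates.

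By symmetry, let the next query concern $f$. Answer with $\chi=0$. Since $(0,0,0)$ is consistent, the new record satisfies $\ell(0)\le0\le\ell(\xi)$. After a reflection, $\xi$ and the slope of $\ell$ are both nonpositive. Consider the triples
\[
v=\frac12+\frac{v'}8,\qquad\eta=\frac12+\frac{\eta'}8,\qquad c=\frac18+\frac{v'}{16}+\frac{c'}{64},\qquad(v',\eta',c')\in[-1,1]^3 .
\]
They lie in $[0,1]^3$ and satisfy $v\eta-c\ge1/32$. Therefore
\[
\ell(v)\le0\le c,\qquad\ell(\xi)-c-\eta(\xi-v)\ge v\eta-c\ge\tfrac1{32}.
\]
Moving the origin to $1/2$, transferring the function $\frac18+\frac12(x-\frac12)$, and changing units restores the invariant.

If the method makes $K$ queries, the last display applied to its output gives an instance with $\Delta(\bar x)\ge w^264^{-K}/32$. Success requires $64^K>w^2/32$, and $\log64<5$.
\end{proof}

The second adversary uses all coordinates. It keeps an ellipsoid of possible multipliers and an ellipsoid of possible allocations. Apart from a term controlled by Lemma~\ref{one}, it loses only a constant factor of their volume per query.

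\begin{lemma}\label{many}
Suppose that $L_i:=\log(w_i^2/64)\ge0$ for all $i$. Then $23K(w)\ge\sum_iL_i-10\max_iL_i$.
\end{lemma}
\begin{proof}
Let $K\ge0$ be an integer with $23K<\sum_iL_i-10\max_iL_i$. Then $n>10$. We defeat every method that makes at most $K$ queries.

Put $\varsigma=-1$ for $f$ and $\varsigma=1$ for $g$. With each record $(\xi,\ell)$ we associate one inequality on $u$ and one on $v$:
\begin{equation}\label{ineq}
\varsigma\ip u\xi+1\le\ell(\xi),\qquad\ell(v)\le0 .
\end{equation}
An inequality that holds identically is discarded. The adversary keeps points $u,v$ with $\ip uv=0$ that strictly satisfy all other inequalities and the bounds $u,v\in[-w,w]$. Initially $u=v=0$. At any time, \eqref{interp} with $\chi=\varsigma\ip u\cdot$ gives a $w$-instance with $f(v)=g(v)=0$. By \eqref{ineq}, it has $\Delta(\xi)\ge1$ at every recorded point of $f$. It therefore suffices to maintain $u,v$ through $K+1$ queries.

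\emph{Local norms.} Write the inequalities on $u$, including the bounds, as $\eta_l(u)\ge0$ with $\eta_l$ affine. Define
\[
D_u=Q_u+\sum_l\frac{\nabla\eta_l\nabla\eta_l^\top}{\eta_l(u)^2},\qquad\vartheta_l=\frac{\|\nabla\eta_l\|^2_{D_u^{-1}}}{\eta_l(u)^2}\le1,\qquad\gamma_u=\sum_l\vartheta_l\frac{\nabla\eta_l}{\eta_l(u)} .
\]
The adversary chooses $Q_u\succeq0$, starting from zero. Define $Q_v,D_v,\gamma_v$ in the same way. Displacements of $u$ and $v$ are measured in the norms of $D_u$ and $D_v$.

A displacement $e$ of $u$ multiplies $\eta_l(u)$ by a factor $1+e_l$, where $\sum_le_l^2\le\|e\|_{D_u}^2$. Suppose that $\|e\|_{D_u}\le\frac12$ and $e\perp\gamma_u$.. Since $\log\det$ is concave and $(1+t)^{-2}\le1-2t+8t^2$ for $|t|\le\frac12$, the matrix $D_u'$ at $u+e$ satisfies
\begin{equation}\label{move}
D_u'\succeq\tfrac49D_u,\qquad\log\frac{\det D_u'}{\det D_u}\le\sum_l\vartheta_l\big((1+e_l)^{-2}-1\big)\le8\sum_le_l^2\le2 .
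\end{equation}
The same holds for $v$.

\emph{The potential.} Let $\sigma_1\ge\dots\ge\sigma_n$ be the singular values of $D_u^{-1/2}D_v^{-1/2}$, so that $\sum_i\log\sigma_i=-\frac12\log(\det D_u\det D_v)$. Put
\[
\mu=\max\big\{\sigma_1,\ \|u\|_{D_v^{-1}},\ \|v\|_{D_u^{-1}}\big\},\qquad\Phi=\sum_i\log\frac{\sigma_i}{32}-10\log\frac\mu{32}.
\]
Initially $D_u=D_v=\operatorname{diag}(2/w_i^2)$, and so $\Phi=\sum_iL_i-10\max_iL_i>23K$.

If $\sigma_9<32$, then $\Phi\le0$. Indeed, in this case $\Phi\le-2\log(\mu/32)$ when $\mu\ge32$, and $\Phi\le(n-10)\log(\mu/32)$ when $\mu<32$. It is thus enough to show that, when $\alpha:=\sigma_9\ge32$, a query can be answered while $\Phi$ decreases by at most $23$. Below, $\alpha$ and $\mu$ keep their values from before the query.

\emph{Step 1: flattening.} Diagonalize $D_v$ and $D_u^{-1}$ simultaneously. Increase $Q_v$ so that $\sigma_1,\dots,\sigma_8$ become $\alpha$ and the other singular values are unchanged. There is now a nine-dimensional space $\mathcal N$ of pairs $(e_u,e_v)$ with
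\[
\|e_u\|_{D_u}=\|e_v\|_{D_v},\qquad\ip{e_u}{e_v}=\alpha\|e_u\|_{D_u}^2 .
\]
Next add $uu^\top/\alpha^2$ to $Q_v$ and $vv^\top/\alpha^2$ to $Q_u$. This does not change the norms of pairs with $e_u\perp v$ and $e_v\perp u$, and it ensures that
\begin{equation}\label{flat}
\max\big\{\sigma_1,\ \|u\|_{D_v^{-1}},\ \|v\|_{D_u^{-1}}\big\}\le\alpha .
\end{equation}
In this step, $\sum_i\log\sigma_i$ decreases by at most
\[
8\log(\mu/\alpha)+\log(1+\mu^2/\alpha^2)\le10\log(\mu/\alpha)+1 .
\]
In Steps 2 and 3, the norms and the vectors $\gamma_u,\gamma_v$ are those at the end of Step 1.

\emph{Step 2: the answer.} Choose a nonzero pair in $\mathcal N$ with $e_u\perp v,\gamma_u$ and $e_v\perp u,\gamma_v$. Scale it, and change the sign of $e_u$ if necessary, so that both norms are $1/4$ and $\varsigma\ip{e_u}{e_v}=-\alpha/16$. Here $\varsigma$ belongs to the queried function $\psi$. Let $\mathcal U$ and $\mathcal V$ be the balls of radius $1/100$ about $u+e_u$ and $v+e_v$ in the local norms. Their points satisfy all the old inequalities. The centers have inner product $\ip{e_u}{e_v}$. So \eqref{flat} gives, for all $u'\in\mathcal U$ and $v'\in\mathcal V$,
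\[
\varsigma\ip{u'}{v'}\le-\frac\alpha{16}+2\cdot\frac{5\alpha}4\cdot\frac1{100}+\frac\alpha{100^2}\le-\frac\alpha{32}\le-1 .
\]
Answer with $\chi(x)=1+\max_{u'\in\mathcal U}\varsigma\ip{u'}x$. This is allowed because $\mathcal U$ satisfies \eqref{ineq} for the old records. Since $\mathcal V$ does too, the last display gives $\psi_\chi\le0$ on $\mathcal V$. The new record has $\ell\le\psi_\chi$ and $\ell(\xi)\ge\chi(\xi)$. Hence its two inequalities hold on all of $\mathcal U$ and all of $\mathcal V$, respectively. Let $\zeta_u$ and $\zeta_v$ be their normals. Their slacks at the centers are at least $\|\zeta_u\|_{D_u^{-1}}/100$ and $\|\zeta_v\|_{D_v^{-1}}/100$.

\emph{Step 3: restoring orthogonality.} Since $\dim\mathcal N=9$, it contains a nonzero pair with
\[
e_u'\perp v,\ \gamma_u,\ e_v,\ \zeta_u,\qquad e_v'\perp u,\ \gamma_v,\ e_u,\ \zeta_v .
\]
Scale it and adjust a sign so that both norms are $1/4$ and $\ip{e_u'}{e_v'}=-\ip{e_u}{e_v}$. Move to
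\[
u^+=u+e_u+e_u',\qquad v^+=v+e_v+e_v' .
\]
Then $\ip{u^+}{v^+}=0$. Both displacements have norm at most $1/2$, so the old inequalities remain strict and \eqref{move} applies. The new inequalities keep the slacks found in Step 2. Including them multiplies each determinant by at most $1+\frac94\cdot10^4<e^{11}$. So $\sum_i\log\sigma_i$ decreases by at most $13$ in this step.

By \eqref{move} and \eqref{flat}, the new $\sigma_1$ is at most $\frac94\alpha$. The new dual norms of $u^+$ and $v^+$ are at most $\frac32(\alpha+\frac\alpha2)$. Hence $\mu^+\le\frac94\alpha$, and the total decrease of $\Phi$ is at most
\[
10\log\frac\mu\alpha+14+10\log\frac{\mu^+}\mu\le14+10\log\frac94<23 .\qedhere
\]
\end{proof}

We now return to \eqref{P}.

\begin{theorem}[Lower bound]\label{lower}
There is an absolute constant $c_0>0$ with the following property. Let $\bar u,\bar v\in\R^m_+$, and suppose that $[0,\bar u]\subset U$ and $[-\bar v,\bar v]\subset V$. Then, for every division of the rows into inequalities and equations,
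\[
K^*\ge c_0\sum_{i=1}^m\log\Big(1+\frac{\bar u_i\bar v_i}\eps\Big)-1 .
\]
This holds already for instances in which each constraint is $x_i\le y_i$ or $x_i=y_i$.
\end{theorem}
\begin{proof}
Put $t_i=\bar u_i\bar v_i/\eps$ and $w_i=\sqrt{t_i/6}$. Let $G$ be diagonal, with $G_{ii}=\bar v_i/w_i$ if $w_i>0$ and $G_{ii}=1$ otherwise. Given a $w$-instance $(f,g,u,v)$, consider \eqref{P} with the stated constraints and the objectives
\[
\hat f(x)=3\eps f(G^{-1}x)-\tfrac12\ip{\bar u}x,\qquad\hat g(y)=3\eps g(G^{-1}y)+\tfrac12\ip{\bar u}y .
\]
Put $x^*=y^*=v^*=Gv\in[-\bar v,\bar v]$ and $u^*=\frac12\bar u+3\eps G^{-1}u\in[0,\bar u]$. Then $-u^*\in\partial\hat f(v^*)$ and $u^*\in\partial\hat g(v^*)$, so Assumption~\ref{ass} holds. Each block solve is simulated by one query. Since $u^*\ge0$, an $\eps$-solution satisfies
\[
3\eps\,\Delta(G^{-1}\bar x)\le F(\bar x,\bar y)-F^*+\ip{u^*}{\bar x-\bar y}\le2\eps .
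\]
Therefore $K^*\ge K(w)$.

Let $T=10^6$. Make each index with $t_i\ge T$ a set by itself. Collect the other indices greedily into sets whose $t_i$ sum to a number in $[T,2T)$, until the remaining sum is below $T$. For each set $I$, write $t_I=\sum_{i\in I}t_i$. Then $\|w_I\|^2/64=t_I/384$, and $\log(t_I/384)\ge\frac12\log(1+t_I)\ge1$. By \eqref{merge} and Lemma~\ref{one}, each $\log(t_I/384)$ is at most $5K(w)$. By \eqref{merge} and Lemma~\ref{many},
\[
73K(w)\ge\sum_I\log\frac{t_I}{384}\ge\frac1{2T}\Big(\sum_{i=1}^m\log(1+t_i)-T\Big).\qedhere
\]
\end{proof}

\begin{theorem}[Optimal complexity]\label{main}
Let $U,V$ be as in \eqref{UV}. For all $m_1,m_2$ and all $\eps>0$, the deterministic complexity under Assumption~\ref{ass} satisfies
\[
1+K^*\ \asymp\ 1+\max_{u\in U,\ v\in V}\sum_{i=1}^m\log\Big(1+\frac{|u_iv_i|}\eps\Big)\ \asymp\ 1+\sum_jn_j\log\Big(1+\frac{\kappa_j}{n_j}\Big).
\]
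\end{theorem}
\begin{proof}
Apply Theorem~\ref{lower} to the absolute values of a maximizer in \eqref{HS}. Together with Theorem~\ref{upper}, this gives $c_0H-1\le K^*\le2+2048S\le2+6144H$.
\end{proof}

For a single group with $1\le\kappa\le m$, the theorem gives $1+K^*\asymp(\Lambda Y/\eps)^{pq/(p+q)}$. The optimal dimension-free rate is therefore $k^{-1/p-1/q}$. This is the familiar $1/k$ for $p=q=2$. It is $k^{-3/2}$ for $(p,q)=(1,2)$, and $k^{-2}$ for $p=q=1$.

\section{Applications}\label{apps}
For a solution $x^*$ of \eqref{RA} or \eqref{ML}, the vectors $y_l^*=h_l(x_l^*)-\frac1N\sum_{l'}h_{l'}(x_{l'}^*)$ form a feasible allocation. Let $\lambda^*\in\R^M$ be the multiplier of the coupling inequalities. Suppose that we know $\Lambda$ and $Y$ with
\begin{equation}\label{bounds}
\|\lambda^*\|_1\le\Lambda,\qquad N\sum_l\|y_l^*\|^2\le Y^2,\qquad 0<\eps\le\Lambda Y .
\end{equation}
When the constraint is an average, $h_l=\tilde h_l/N$, any bound on the numbers $\|\tilde h_l(x_l^*)\|$ may serve as $Y$. Define
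\[
T_\eps=M\log\Big(1+\frac{(\Lambda Y/\eps)^{2/3}}M\Big)\le\min\Big\{\Big(\frac{\Lambda Y}\eps\Big)^{2/3},\ M\log\Big(1+\frac{\Lambda Y}\eps\Big)\Big\}.
\]

\subsection{Distributed resource allocation}
\begin{corollary}\label{corRA}
Suppose that \eqref{RA} has a KKT point satisfying \eqref{bounds}, and that the local subproblems have minimizers. In $O(T_\eps)$ rounds, Algorithm 1 finds $\bar x$ with
\[
\Big|\sum_lf_l(\bar x_l)-F^*\Big|\le\eps,\qquad\sum_lh_l(\bar x_l)\le\frac\eps\Lambda\,\mathbf 1 .
\]
Already for $N=2$, a deterministic method with this guarantee and one block solve per worker per round needs at least $c_1T_\eps-1$ rounds, where $c_1>0$ is absolute.
\end{corollary}
\begin{proof}
The multiplier of the rows $h_l(x_l)\le y_l$ is $\mathbf 1\otimes\lambda^*$. Take $U=\{\mathbf 1\otimes\lambda:\|\lambda\|_1\le\Lambda\}$. In an orthonormal basis that contains the columns of $(\mathbf 1\otimes I)/\sqrt N$, this is an $M$-dimensional $\ell_1$ ball of radius $\sqrt N\Lambda$. Take for $V$ the Euclidean ball of radius $Y/\sqrt N$. Theorem~\ref{general} and Lemma~\ref{group} give an $\eps$-solution in $O(T_\eps)$ rounds. Since $\sum_l\bar y_l=0$, its violation equals $\Lambda\|[\sum_lh_l(\bar x_l)]_+\|_\infty$.

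For the lower bound, take $h_1(x)=x$ and $h_2(y)=-y$. Apply Theorem~\ref{lower} and the inequality $S\le3H$ to the $\ell_1$ ball of radius $\Lambda$ and the Euclidean ball of radius $Y/2$ in $\R^M$.
\end{proof}

On the same class, the analysis of NL-ADMM gives $O(\Lambda Y/\eps)$ rounds.

\subsection{Distributed machine learning}
Let $\zeta_l^*$ be the multiplier of $x_l=x_0$. Then $-\zeta_l^*$ is a subgradient of $f_l+\ip{\lambda^*}{h_l}$ at the optimal model, so its size measures how much the workers' data differ.

\begin{corollary}
Suppose that \eqref{ML} has a KKT point satisfying \eqref{bounds}, $\|x_0^*\|\le R$ and $N\sum_l\|\zeta_l^*\|^2\le Z^2$, with $R,Z>0$ known. In $O(ZR/\eps+T_\eps)$ rounds, Algorithm 1 finds $\bar x_0,\dots,\bar x_N$ with
\[
\Big|\sum_lf_l(\bar x_l)-F^*\Big|\le\eps,\qquad\sum_lh_l(\bar x_l)\le\frac\eps\Lambda\,\mathbf 1,\qquad\Big(\frac1N\sum_l\|\bar x_l-\bar x_0\|^2\Big)^{1/2}\le\frac\eps Z .
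\]
\end{corollary}
\begin{proof}
The local subproblems are strongly convex in $x_l$, and \eqref{ystep} is a projection onto a subspace, so minimizers exist. Treat the inequalities as in Corollary~\ref{corRA}. The consensus rows form a second group, with multiplier $(\zeta_l^*)_l$ and allocation $\mathbf 1\otimes x_0^*$. These lie in Euclidean balls of radii $Z/\sqrt N$ and $\sqrt NR$. By Lemma~\ref{group}, this group contributes at most $256ZR/\eps$ to $\Gamma$. Theorem~\ref{general} completes the proof.
\end{proof}

The term $ZR/\eps$ is the bound of consensus ADMM for minimizing the Lagrangian when $\lambda^*$ is given in advance. Finding $\lambda^*$ and enforcing the nonlinear constraints adds a term of lower order in $1/\eps$.

\section{Concluding Remarks}
For products of $\ell_p$ balls with exponents in $[1,2]$, we determined the deterministic number of block solves for \eqref{P} up to absolute constants. The subproblems of NL-ADMM are enough to attain it, once the server chooses their inputs and the averaging weights differently.

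Our results count subproblem solves and rounds, and they do not count the arithmetic at the server. The constants are not optimized, and we report no experiments. It would be useful to have a cheaper update with the same guarantee. We also leave open whether randomization can beat Theorem~\ref{lower}, and what the complexity is when one exponent is below $2$ and the other is above it.

\begin{thebibliography}{99}
\bibitem{Xu} Y.~Xu. First-order methods for problems with $O(1)$ functional constraints can have almost the same convergence rate as for unconstrained problems. arXiv:2010.02282.
\end{thebibliography}

\end{document}
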